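\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\begin{center}
{\LARGE On the Merging of Divergence Posteriors\\[2mm] with the Bayes Posterior}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}
We ask when the dual $\phi$-divergence posterior, computed with a rate-optimal
escort, reproduces the Bayes posterior for every prior on a H\"older ball of
densities. For each power divergence other than the one giving the likelihood,
this is possible if and only if the smoothness exceeds $2/3$. If $\phi$ first
departs from the likelihood divergence at order $k$, the threshold is
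$(k-1)/(k(k-2))$.}
\vspace{3mm}\hrule

\section{Introduction}

The likelihood in Bayes' formula is often replaced by another criterion, for the
sake of robustness or ease of computation. One hopes that nothing is lost when
the model and the prior are right. \cite{Cherfi} proposed to use the dual form of
a $\phi$-divergence, which depends on an auxiliary density called the escort. In
finite-dimensional models he obtained a normal limit for the resulting
$\phi$-posterior. He noted that, when the escort is the true density, the limit is
the Bayesian one whichever divergence is used. He therefore advised taking a
consistent estimator as escort, and left the choice of $\phi$ open.

This Note asks whether a good escort still makes the divergence irrelevant in
infinite dimension. The prior is then no longer washed out by the data, and the
posterior need not be close to a normal law. We therefore compare the
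$\phi$-posterior directly with the Bayes posterior, in total variation and
uniformly over all priors on a ball of $\beta$-H\"older densities. For the power
divergences, among them Hellinger, Kullback--Leibler and both $\chi^2$
divergences, the answer has three parts. If $\beta>2/3$, a histogram escort makes
the two posteriors merge. If $\beta\le 2/3$, no rate-optimal escort of smoothness
$\beta$ achieves this, not even the true density. If $1/2<\beta\le2/3$, the whole
discrepancy is an explicit reweighting of the prior, which can be removed.

The closest comparisons known to us are parametric. Normal limits for general
quasi-posteriors are given by \cite{CH} and \cite{Miller}, and \cite{BB} prove
that their $\rho$-posterior merges with the Bayes posterior in regular models.
\cite{Katsevich} obtains normal approximations of the Bayes posterior in growing
dimension, for regular priors. For general models and priors, the results of
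\cite{BB} and \cite{KA} on robust posteriors are concentration bounds. Our
question is also related to the equivalence of density estimation and Gaussian
white noise, which holds for $\beta>1/2$ and fails at $\beta=1/2$; see
\cite{Nussbaum}, \cite{BZ} and \cite{RS}. That theory allows the data to be
transformed and randomized. Here the data are left as they are, and the threshold
turns out to be different.

Section \ref{est} defines the posteriors and the escorts. Section \ref{asy} states
the results, and Section \ref{con} discusses their scope. The proofs are in
Section \ref{pro}.

\section{Estimation}\label{est}
\subsection{Background on dual divergences}

For a convex function $\phi$ and densities $p,q$ on $[0,1)$, bounded away from
zero and infinity, set
\[
h(q,p,x)=\int\phi'\Big(\frac qp\Big)q
-\Big[\frac{q(x)}{p(x)}\phi'\Big(\frac{q(x)}{p(x)}\Big)-\phi\Big(\frac{q(x)}{p(x)}\Big)\Big].
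\]
The map $p\mapsto\int h(q,p,\cdot)\,p_0$ is largest at $p=p_0$, where it equals the
divergence $\int\phi(q/p_0)p_0$; see \cite{Keziou}, \cite{LV} and \cite{BK}. The
density $q$ is the escort. The power divergences $\phi_\gamma$,
$\gamma\in\mathbb{R}$, are defined by $\phi_\gamma''(x)=x^{\gamma-2}$ and
$\phi_\gamma(1)=\phi_\gamma'(1)=0$. For $\phi_0(x)=x-1-\log x$ one finds
$h=\log(p/q)$, so we call $\phi_0$ the likelihood divergence.

\subsection{Estimation over a H\"older ball}

Fix $0<\beta\le1$ and $L>1$. Let $\Theta$ be the set of densities $p$ on $[0,1)$
such that
\[
1/L\le p\le L,\qquad |p(x)-p(y)|\le L|x-y|^\beta,
\]
with the Borel $\sigma$-field of the supremum norm. Let $\pi$ be a prior on
$\Theta$. Under $\PP_\pi$, a density $p_0$ is drawn from $\pi$, and
$X_1,X_2,\dots$ are then i.i.d.\ with density $p_0$. We write $\PP_p$ when
$p_0=p$ is fixed. The $\phi$-posterior with escort $q$ is
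\begin{equation}\label{post}
\Pi_{\phi,n}(\dd p)\ \propto\ \exp\Big\{\sum_{i=1}^nh(q,p,X_i)\Big\}\,\pi(\dd p).
\end{equation}
The Bayes posterior is $\Pi_n=\Pi_{\phi_0,n}$. The total variation distance
$\|\cdot\|$ is normalized to lie in $[0,1]$.

Let $m$ be the largest power of two not exceeding $(n/\log n)^{1/(2\beta+1)}$. Cut
$[0,1)$ into $m$ equal bins $B$, and let $N_B$ be the number of observations in
$B$. The \emph{histogram escort} $\widehat q$ equals $mN_B/n$ on $B$. If one of
these values falls outside $[1/(2L),2L]$, we take $\widehat q\equiv1$ instead. We
denote by $\bar p$ the function obtained by averaging $p$ over each bin.

\section{Asymptotic properties}\label{asy}

We impose one condition on the divergence.
\begin{enumerate}
\item[(R.1)] The function $\phi$ is infinitely differentiable on $(0,\infty)$, with
$\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. There is a smallest integer
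$k$, necessarily $k\ge3$, such that
\[
\chi_k:=(-1)^k\big(\phi^{(k)}(1)-\phi_0^{(k)}(1)\big)\ne0 .
\]
\end{enumerate}
Define
\[
\beta_k:=\frac{k-1}{k(k-2)},\qquad\text{so that}\quad
\beta_3=\frac23,\quad\beta_4=\frac38,\quad\beta_5=\frac4{15}.
\]
A sequence of escorts $q_n$ may depend on the data, on the prior and on $p_0$. We
call it \emph{regular} if, for some constant $a$, the next two conditions hold
with probability tending to one, uniformly in $p_0\in\Theta$.
\begin{enumerate}
\item[(R.2)] $\sup_x|q_n(x)-p_0(x)|\le(\log n)^a\,n^{-\beta/(2\beta+1)}$.
\item[(R.3)] On every dyadic interval $I$, the oscillation of $q_n$ is at most
$(\log n)^a|I|^\beta$.
\end{enumerate}

\begin{remark}{\rm
\begin{enumerate}
\item For $\gamma\ne0$, the function $\phi_\gamma$ satisfies (R.1) with $k=3$ and
$\chi_3=-\gamma$.
\item The true density is a regular escort, and so is any estimator with values in
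$\Theta$ that attains the minimax rate in supremum norm. The histogram escort
satisfies (R.2) by Bernstein's inequality. It satisfies (R.3) trivially when
$|I|\le1/m$, and by (R.2), with a larger $a$, when $|I|>1/m$.
\end{enumerate}}
\end{remark}

The first theorem places no condition on the prior, which may change with $n$.

\begin{theorem}\label{T1}
Assume {\rm(R.1)} and $\beta>\beta_k$, and use the histogram escort. There is $c>0$
such that, for every $A>0$,
\begin{equation}\label{merge}
\sup_\pi\ \PP_\pi\big(\|\Pi_{\phi,n}-\Pi_n\|>n^{-c}\big)=O(n^{-A}),
\end{equation}
where the supremum is over all priors on $\Theta$.
\end{theorem}

The second theorem shows that $\beta_k$ is the exact threshold.

\begin{theorem}\label{T2}
Assume {\rm(R.1)} and $\beta\le\beta_k$. There are finitely supported priors
$\pi_n$ on $\Theta$ such that, for every regular sequence of escorts,
\[
\liminf_{n\to\infty}\ \EE_{\pi_n}\|\Pi_{\phi,n}-\Pi_n\|>0 .
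\]
If $\beta<\beta_k$, this expectation tends to one.
\end{theorem}

In a range below the threshold, choosing a divergence amounts to altering the
prior.

\begin{theorem}\label{T3}
Assume {\rm(R.1)} and $\beta>1/(2k-4)$, and use the histogram escort. There are
nonrandom bounded functions $A_n$ on $\Theta$, not depending on the prior, such
that \eqref{merge} holds when $\pi(\dd p)$ is replaced by $e^{-A_n(p)}\pi(\dd p)$
in the definition of $\Pi_{\phi,n}$, while $\Pi_n$ and $\PP_\pi$ are unchanged. For
$k=3$ the condition reads $\beta>1/2$, and one may take
\begin{equation}\label{An}
A_n(p)=\frac{\chi_3\,n}{6}\int\frac{(p-\bar p)^3}{\bar p^{\,2}} .
\end{equation}
\end{theorem}

\begin{remark}{\rm
\begin{enumerate}
\item Under the conditions of Theorem \ref{T1}, for a fixed prior $\pi$, the
Borel--Cantelli lemma gives $\|\Pi_{\phi,n}-\Pi_n\|\to0$ almost surely under
$\PP_p$, for $\pi$-almost every $p$. Moreover, for any loss with values in $[0,1]$,
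an estimator minimizing the $\phi$-posterior risk exceeds the Bayes risk by at
most $2\EE_\pi\|\Pi_{\phi,n}-\Pi_n\|=O(n^{-c})$, uniformly in the prior and the loss.
\item For $\gamma=-1$ the exponent in \eqref{post} is, up to a constant,
$\sum_i(p/q)(X_i)-\frac n2\int p^2/q$. This is the log-likelihood of the white noise
model $\dd Y=p\,\dd x+\sqrt{q/n}\,\dd W$, with the empirical measure in place of
$\dd Y$. For $1/2<\beta\le2/3$, density estimation is thus asymptotically a Gaussian
experiment, and yet inserting the data in the Gaussian likelihood can give the
wrong posterior. The correction \eqref{An} repairs this in the whole range of
\cite{Nussbaum}.
\end{enumerate}}
\end{remark}

\section{Concluding remarks}\label{con}

The order $k$ gives a criterion for choosing the divergence which the first-order
parametric theory cannot see. A power divergence acts on the prior through the
factor $\exp\{-\frac{\gamma n}6\int(p-\bar p)^3/\bar p^2\}$. For $\gamma>0$ it
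favours narrow dips over narrow peaks, and for $\gamma<0$ it does the opposite.
Above smoothness $2/3$, the data determine this factor so precisely that it
cancels in the normalization. Below, they do not.

A large $k$ is compatible with a bounded criterion. Put $\psi(u)=u\phi(1/u)$. By
formula \eqref{hpsi} below, $h$ is bounded when $\psi'$ is. The choice
$\psi'(u)=4(\sqrt u-1)/(\sqrt u+1)$, which is the substitute for the logarithm used
by \cite{BB}, has $k=4$ and threshold $3/8$. The choice
$\psi''(u)=u^{-1}\{1+(\log u)^{2s}\}^{-1}$, with $s$ a positive integer, has
$k=2s+2$. Its threshold tends to zero as $s$ grows.

Theorem \ref{T2} says nothing about escorts that violate (R.2) or (R.3), such as
strongly undersmoothed estimators. We do not claim that the range in Theorem
\ref{T3} is the largest possible, and we have not treated multivariate densities.

\section{Proofs}\label{pro}

Two devices are borrowed from the estimation of functionals. The truncated Haar
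expansion in Lemma \ref{L2} follows the idea of \cite{KP}; see also \cite{TLRV}.
Priors with matching moments are used as in \cite{LNS}. For even $k$, these
last authors found the rate $n^{-\beta/(2\beta+1-1/k)}$ for estimating an $L_k$ norm
in white noise. The $k$th power of that rate equals $1/n$ exactly when
$\beta=\beta_k$.

Throughout, $n$ is large. The positive constants $c,C$ depend only on
$\phi,\beta,L$ and $a$. Both $x\lesssim y$ and $x=\tO(y)$ mean $|x|\le(\log n)^Cy$.
A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in
the density and in the bin. We put $\rho=m^{-\beta}$, so that
$n/m\asymp\rho^{-2}\log n$.

Let $\psi(u)=u\phi(1/u)$. Then $\psi''>0$, $\psi(1)=0$ and, with $u=p/q$,
\begin{equation}\label{hpsi}
h(q,p,x)=\psi'(u(x))+\int[\psi(u)-u\psi'(u)]\,q .
\end{equation}
To $\phi_0$ corresponds $\psi_0(u)=u\log u+1-u$. The difference $\chi=\psi-\psi_0$
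has a zero of order $k$ at $1$, and $\chi^{(k)}(1)=\chi_k$. Hence
$\Pi_{\phi,n}\propto e^{\Delta}\,\Pi_n$, where
\begin{equation}\label{Delta}
\Delta(p)=\sum_i\chi'(u(X_i))+n\int[\chi(u)-u\chi'(u)]\,q .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Let $G_B=\{1/(2L)\le mN_B/n\le2L\}$ and $G=\bigcap_BG_B$. We shall find a statistic
$T$ and a negative power $\varepsilon$ of $m$ such that, with $W=\Delta(p)-T$,
\begin{equation}\label{goal}
\PP_p(G^c)+\EE_p\big[(1+e^W)\one_G\one_{\{|W|>\varepsilon\}}\big]\quad\text{is negligible.}
\end{equation}
This is enough. Indeed, $T$ does not depend on $p$, so
$\Pi_{\phi,n}\propto e^W\Pi_n$ and
\[
\|\Pi_{\phi,n}-\Pi_n\|\le\int|e^W-1|\,\dd\Pi_n\le2\varepsilon+R,\qquad
R:=\int(1+e^W)\one_{\{|W|>\varepsilon\}}\,\dd\Pi_n .
\]
As $\Pi_n$ is the conditional law of $p_0$ under $\PP_\pi$, the number
$\EE_\pi[R\one_G]$ is the $\pi$-average of the expectation in \eqref{goal}. By
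Markov's inequality, $\PP_\pi(\|\Pi_{\phi,n}-\Pi_n\|>3\varepsilon)$ is then negligible,
uniformly in $\pi$.

On $G_B$, define $\Delta_B$ by restricting the sum and the integral in
\eqref{Delta} to $B$, with $q=mN_B/n$. Then $\Delta=\sum_B\Delta_B$ on $G$. We keep
these definitions, including the number $n$ in them, but let the sample size be
Poisson with mean $n$. It equals $n$ with probability at least $c/\sqrt n$, so it
suffices to prove \eqref{goal} in this Poisson model. We denote its law by $P$ and
its expectation by $E$. The subsamples falling in distinct bins, each in its order
of arrival, are now independent.

For a fixed bin $B$ write
\[
N=N_B,\qquad\lambda=n\int_Bp,\qquad b=\frac p{\bar p}-1,\qquad\mu_j=m\int_Bb^j .
\]
Thus $N$ is Poisson with mean $\lambda\asymp\rho^{-2}\log n$. Also $|b|\le C\rho$,
$\mu_0=1$ and $\mu_1=0$.

\begin{lemma}\label{L1}
For any $\beta\in(0,1]$ there is an event $H_B\subset G_B$, determined by $p$ and
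the observations in $B$, with the following properties.
\begin{itemize}
\item[\rm(i)] On $H_B$, $\Delta_B\lesssim\rho^{k-2}$.
\item[\rm(ii)] $P(H_B^c)$ and $E[e^{\Delta_B}\one_{G_B\setminus H_B}]$ are negligible.
\item[\rm(iii)] $E[\Delta_B\one_{H_B}]=a_B(p)+O(m^{-2})$, where
$a_B(p)=\sum c_{lj}\lambda^{1-l}\mu_j$. The sum runs over finitely many integers
$l,j\ge0$ with $2l+j\ge k$. The $c_{lj}$ depend only on $\phi$ and $\beta$, and
$c_{0k}=\chi_k/k!$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L2}
If $\beta>\beta_k$, there are $\eta>0$ and a function $T_B^0$ of the observations in
$B$ such that
\[
ET_B^0-a_B(p)\lesssim m^{-1-\eta},\qquad E(T_B^0)^2\lesssim m^{-1-\eta}.
\]
\end{lemma}

Since $\beta_k>1/(2k-4)$, we may decrease $\eta$ so that $\eta\le1$ and
$\rho^{2k-4}\le m^{-1-\eta}$. Put
\[
s=m^{\eta/3},\qquad T_B=T_B^0\one_{\{|T_B^0|\le1/s\}},\qquad T=\sum_BT_B,\qquad
W_B=\Delta_B-T_B .
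\]
We have $|ET_B-ET_B^0|\le sE(T_B^0)^2$. The two lemmas therefore give
\begin{equation}\label{WB}
|sW_B|\le2\ \text{ on }H_B,\qquad E[W_B\one_{H_B}]\lesssim s\,m^{-1-\eta},\qquad
E[W_B^2\one_{H_B}]\lesssim m^{-1-\eta}.
\end{equation}
From $e^x\le1+x+2x^2$ for $|x|\le2$ we get, for $|t|\le s$,
\[
E[e^{tW_B}\one_{H_B}]\le1+\tO(s^2m^{-1-\eta})\le1+1/m .
\]
Let $H=\bigcap_BH_B$ and $\varepsilon=s^{-1/2}$. By independence,
$E[e^{s|W|}\one_H]\le2e$. It follows that
\[
E\big[(1+e^W)\one_H\one_{\{|W|>\varepsilon\}}\big]\le4e\,e^{-(s-1)\varepsilon},
\]
which is negligible. By Lemma \ref{L1}(ii), $P(H^c)$ is negligible, and so is
\[
E[e^W\one_{G\setminus H}]\le\sum_BE[e^{W_B}\one_{G_B\setminus H_B}]
\prod_{B'\ne B}E[e^{W_{B'}}\one_{G_{B'}}],
\]
because $|T_B|\le1$ and each factor of the product is at most $1+2/m$. This proves
\eqref{goal} and the theorem.

\subsection*{Proof of Lemma \ref{L1}}

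On $G_B$ we have $u=v(1+b)$, where $v=\lambda/N$ lies in $[1/(2L^2),2L^2]$. Given
$N$, the observations in $B$ are i.i.d.\ with density $m(1+b)$. Therefore
\[
E[\Delta_B\mid N]=Nm\int_BF(v,b(x))\,\dd x,
\]
where
\[
F(v,b)=\chi\big(v(1+b)\big)+(1-v)(1+b)\,\chi'\big(v(1+b)\big).
\]
Let $K_B=\{|N-\lambda|\le\sqrt\lambda\log n\}$. This event is contained in $G_B$, and
$P(K_B^c)$ is negligible.

\medskip\noindent Part (i). On $K_B$, both $v-1$ and $u-1$ are $\tO(\rho)$. Hence
$E[\Delta_B\mid N]\lesssim\rho^{k-2}$. Given $N$, the difference
$\Delta_B-E[\Delta_B\mid N]$ is a sum of $N\lesssim\rho^{-2}$ independent centred terms,
each $\tO(\rho^{k-1})$. Put
\[
H_B=K_B\cap\{|\Delta_B|\le(\log n)^{C_0}\rho^{k-2}\},
\]
with $C_0$ so large that $P(K_B\setminus H_B)$ is negligible by Hoeffding's
inequality.

\medskip\noindent Part (ii). Hoeffding's lemma gives $E[e^{2\Delta_B}\mid N]\le2$ on
$K_B$. By the Cauchy--Schwarz inequality, $E[e^{\Delta_B}\one_{K_B\setminus H_B}]$ is
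negligible.

Now fix any value of $N$ allowed by $G_B$. The terms $\chi'(u(X_i))$ range over an
interval of length $C\rho$. Since $\int_Bb=0$, we also have
$m\int_BF(v,b)\le F(v,0)+C\rho^2$. Using Hoeffding's lemma and $N\rho^2\le C\log n$,
we obtain
\[
E[e^{\Delta_B}\mid N]\le n^C\exp\{N[\chi(v)+(1-v)\chi'(v)]\}.
\]
As $N!\ge(N/e)^N$, the probability of this value of $N$ is at most
\[
\exp\{N(\log v+1-v)\}=\exp\{N[\psi_0(v)+(1-v)\psi_0'(v)]\}.
\]
Since $\psi''>0$ and $\psi(1)=0$, the product of the two bounds is
\[
n^C\exp\{N[\psi(v)+(1-v)\psi'(v)]\}\le n^C\exp\{-cN(v-1)^2\}.
\]
On $G_B\setminus K_B$ this is at most $n^Ce^{-c\log^2n}$. Summing over the $O(n)$
possible values of $N$ proves (ii).

\medskip\noindent Part (iii). Since $\Delta_B=O(n)$ on $G_B$, we may replace $H_B$ by
$K_B$ at negligible cost. With $z=N/\lambda-1$,
\[
E[\Delta_B\mid N]=\lambda m\int_B(1+z)\,F\big((1+z)^{-1},b\big).
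\]
The integrand is a smooth function of $(z,b)$ near the origin. It is
$O((|z|+|b|)^k)$, and it equals $\chi(1+b)$ at $z=0$. On $K_B$ we have
$|z|+|b|\lesssim\rho$. We may thus replace the integrand by its Taylor polynomial of
a large fixed degree, at cost $O(m^{-2})$. We then remove the indicator of $K_B$, at
negligible cost by the Cauchy--Schwarz inequality. What remains is a linear
combination of the terms $\lambda\,E[z^i]\,\mu_j$ with $i+j\ge k$. The $i$th central
moment of $N$ is a polynomial in $\lambda$ of degree at most $i/2$. So $E[z^i]$ is a
linear combination of powers $\lambda^{-l}$ with $l\ge i/2$, and (iii) follows.

\subsection*{Proof of Lemma \ref{L2}}

Let $\sigma_0=2\beta(k-2)-1$, which is positive. The identity
\[
(k-1)\{\beta(k-2)-1\}+k\beta\sigma_0=(2\beta+1)\{k(k-2)\beta-(k-1)\}
\]
shows that, for $\beta>\beta_k$, there is $\sigma>0$ with
\begin{equation}\label{sigma}
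2\beta(k-2)-\sigma>1,\qquad\beta\Big(k-2+\frac{k\sigma}{k-1}\Big)>1 .
\end{equation}

We first estimate $\mu_j$ for $j\ge2$. Identify $B$ with $[0,1)$ by an affine map.
Let $e_{r,i}$, $0\le i<2^r$, be the orthonormal Haar functions of level $r\ge0$, and
let $b_r$ be the projection of $b$ on their span. Then
$\|b_r\|_\infty\le C\rho2^{-r\beta}$ and
\[
\mu_j=\sum_{\mathbf r=(r_1,\dots,r_j)}\int b_{r_1}\cdots b_{r_j}.
\]
A term vanishes unless the largest entry of $\mathbf r$ occurs at least twice, and
we consider only such tuples. Let $|\mathbf r|_*$ be the sum of the entries with one
largest entry removed. Then $r_1+\dots+r_j\ge\frac j{j-1}|\mathbf r|_*$, and at most
$(d+1)^j$ tuples have $|\mathbf r|_*=d$. Let $\mu_j^*$ be the sum of the terms with
$2^{|\mathbf r|_*}\le m^\sigma$. It has $\tO(1)$ terms, and
\begin{equation}\label{bias}
\mu_j-\mu_j^*\lesssim\rho^j\,m^{-\beta\sigma j/(j-1)} .
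\end{equation}

On $G_B$, use the order of arrival to form $j$ disjoint groups of
$\lfloor N/j\rfloor$ observations in $B$. In each term of $\mu_j^*$, replace every
Haar coefficient of the first factor by the average of the corresponding Haar
function over the first group. Do the same with the second factor and the second
group, and so on. The result $\widehat\mu_j$ satisfies
$E[\widehat\mu_j\mid N]=\mu_j^*$.

Given $N$, each term of $\widehat\mu_j$ is a multilinear form in $j$ independent
vectors of empirical coefficients. At level $r$, the second moment matrix of such a
vector has operator norm at most $\|b_r\|_2^2+2/\lfloor N/j\rfloor\le C\rho^2$. The
coefficients of the form are the integrals $\int e_{r_1,i_1}\cdots e_{r_j,i_j}$. For
such an integral to be nonzero, the smallest support must lie in all the others,
and so determine them. Hence at most $2^{\max\mathbf r}$ coefficients are nonzero.
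Each is bounded by $2^{(r_1+\dots+r_j)/2-\max\mathbf r}$, so their squares sum to at
most $2^{|\mathbf r|_*}\le m^\sigma$. Consequently
\begin{equation}\label{var}
E[\widehat\mu_j^{\,2}\mid N]\lesssim\rho^{2j}m^\sigma\quad\text{on }G_B .
\end{equation}

Put $\widehat\mu_0=1$, $\widehat\mu_1=0$ and
\[
T_B^0=\one_{G_B}\sum c_{lj}\,\frac{N!}{(N+l-1)!}\,\widehat\mu_j .
\]
The variable $\one_{G_B}N!/(N+l-1)!$ is at most $C\lambda^{1-l}\lesssim\rho^{2l-2}$. A
shift of the index in the Poisson series shows that its mean is $\lambda^{1-l}$, up
to a negligible error. By \eqref{var},
\[
E(T_B^0)^2\lesssim\rho^{2k-4}m^\sigma=m^{-\{2\beta(k-2)-\sigma\}} .
\]
The terms with $j\le1$ have negligible bias. For $j\ge2$ put $t=2l+j$, so that
$t\ge\max(j,k)$. By \eqref{bias}, the bias of the term $(l,j)$ is
$\tO(m^{-\beta\{t-2+t\sigma/(t-1)\}})$. The expression in braces increases with
$t\ge k$, because $\sigma<2k-5<(k-1)^2$. Both assertions now follow from
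\eqref{sigma}.

\subsection{Proof of Theorem \ref{T2}}

Put $y=\beta/\beta_k\le1$ and $\kappa=y/(k-1)$. Since $(k-1)\beta_k>1$ and
$2(k-1)\beta_k>2\beta_k+1$, we have
\begin{equation}\label{kappa}
0<\kappa<\min\Big(\beta,\frac{2\beta}{2\beta+1}\Big).
\end{equation}
A direct computation gives
\begin{equation}\label{holder}
k\beta(1-\kappa)=1-\frac{(1-y)(k-2-y)}{k-2}\le1,
\end{equation}
with strict inequality when $y<1$. Let $M$ be the power of two in
$[n^{1-\kappa},2n^{1-\kappa})$. Let $\omega_n=\log n$ if $\beta<\beta_k$, and let
$\omega_n=\omega$ be a small constant in $(0,1/5]$ if $\beta=\beta_k$. Define
\[
\Lambda=\frac nM,\qquad\delta=\Big(\frac{\omega_n}n\Big)^{1/k},\qquad
\tau=\delta\sqrt\Lambda,\qquad
\epsilon=\rho\sqrt\Lambda+\Lambda n^{-\beta}+\Lambda^{-1/2}.
\]
By \eqref{holder}, $\delta M^\beta$ tends to zero if $\beta<\beta_k$, and is at most
$2\omega^{1/k}$ if $\beta=\beta_k$. Together with \eqref{kappa}, this gives
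\[
\delta\le M^{-\beta}\le\rho,\qquad\tau\le\epsilon\le n^{-c}.
\]

Fix a Lipschitz function $g$ on $\mathbb{R}$, supported in $[0,1]$, with $|g|\le1$,
$\int g=0$ and $\int g^k\ne0$. For $0\le j<M$ let $g_j(x)=g(Mx-j)$, which vanishes
outside the cell $I_j=[j/M,(j+1)/M)$. Set
\[
p_\xi=1+\delta\sum_j\xi_jg_j,\qquad\xi\in[0,1]^M .
\]
The H\"older constant of $p_\xi$ is at most $C\delta M^\beta$. Hence $p_\xi\in\Theta$
for large $n$, provided $\omega$ is small enough.

Let $\nu_+$ and $\nu_-$ be the probability measures giving mass $2^{1-k}\binom ki$
to the points $i/k$, $0\le i\le k$, with $k-i$ even and odd respectively. Put
$\nu=\nu_+-\nu_-$ and $c_k=2^{1-k}k^{-k}$. The mean value theorem for finite
differences says that, for smooth $f$,
\begin{equation}\label{mvt}
\nu(f)=c_kf^{(k)}(t)\quad\text{for some }t\in[0,1].
\end{equation}
Let $\pi_\pm$ be the law of $p_\xi$ when the $\xi_j$ are i.i.d.\ with law $\nu_\pm$.
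These two priors have disjoint finite supports. Denote by $Q_\pm$ the corresponding
laws of $(X_1,\dots,X_n)$, and by $\Pi_\pm$ the corresponding Bayes posteriors. Our
prior is
\[
\pi_n=w_0\pi_++(1-w_0)\pi_-,
\]
with $w_0=1/\log n$ if $\beta<\beta_k$ and $w_0=1/2$ if $\beta=\beta_k$. Here we assume
that $c_*:=c_k\chi_k\int g^k$ is positive. If it is negative, exchange the signs
$+$ and $-$ in $\pi_n$ and in the argument that follows Lemma \ref{L4}.

The likelihood of $p_\xi$ is $\prod_j\mathcal L_j(\xi_j)$, where
$\mathcal L_j(t)=\prod_i(1+\delta tg_j(X_i))$. So the $\xi_j$ are independent under
$\Pi_+$ and under $\Pi_-$. For given data and escort, \eqref{Delta} splits over the
cells as
\[
\Delta(p_\xi)=\text{constant}+\sum_jd_j(\xi_j),\qquad d_j(0)=0 .
\]

\begin{lemma}\label{L3}
$\|Q_+-Q_-\|^2\le\omega_n^2\,n^{y-1}+o(1)$.
\end{lemma}

\begin{lemma}\label{L4}
For every regular sequence of escorts, in $\PP_{\pi_n}$-probability,
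\[
\max_j\sup_{t\in[0,1]}|d_j(t)|\longrightarrow0,\qquad
\frac S{\omega_n}\longrightarrow c_*,\quad\text{where }
S:=\int\Delta\,\dd\Pi_+-\int\Delta\,\dd\Pi_- .
\]
\end{lemma}

Write $\Pi_n=w\Pi_++(1-w)\Pi_-$ and $\Pi_{\phi,n}=w'\Pi_+'+(1-w')\Pi_-'$, where
$\Pi'_\pm\propto e^\Delta\Pi_\pm$. Let $V$ be the variance of $\Delta$ under $\Pi_-$.
The summands $d_j(\xi_j)$ are independent and uniformly small. Hence, for
$t\in\{1/2,1\}$,
\[
\log\int e^{t\Delta}\,\dd\Pi_-=t\int\Delta\,\dd\Pi_-+\frac{t^2V}2\,(1+o_P(1)).
\]
With probability tending to one, this has two consequences. First, the Hellinger
affinity of $\Pi_-$ and $\Pi_-'$ is at most $e^{-V/9}$. Second, by Jensen's
inequality under $\Pi_+$,
\[
\frac{w'}{1-w'}\ge\frac w{1-w}\,e^{S-V}.
\]
If $V\ge S/2$, then $1-\|\Pi_{\phi,n}-\Pi_n\|$ is bounded by the affinity of the two
posteriors, which is at most
\[
\sqrt{ww'}+\sqrt{(1-w)(1-w')}\,e^{-V/9}\le\{w+(1-w)e^{-S/9}\}^{1/2}.
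\]
If $V<S/2$, we use $\|\Pi_{\phi,n}-\Pi_n\|\ge w'-w$. In both cases,
\begin{equation}\label{low}
\|\Pi_{\phi,n}-\Pi_n\|\ge\min\Big(1-\{w+(1-w)e^{-S/9}\}^{1/2},\
\frac{we^{S/2}}{1-w+we^{S/2}}-w\Big).
\end{equation}

Suppose that $\beta<\beta_k$. By Lemma \ref{L3}, $\dd Q_+/\dd Q_-\to1$ in
probability, so $w\log n\to1$. By Lemma \ref{L4}, $S/\log n\to c_*>0$. The right
side of \eqref{low} therefore tends to one in probability.

Suppose that $\beta=\beta_k$. Then $\EE_{\pi_n}|2w-1|=\|Q_+-Q_-\|\le1/4$ for large
$n$, so $w\in[1/4,3/4]$ with probability at least $1/2$. Also $S\to c_*\omega>0$. The
right side of \eqref{low} thus exceeds a positive constant with probability at
least $1/2-o(1)$. This proves the theorem.

\subsection*{Proof of Lemma \ref{L3}}

We start with bounds that will also serve for Lemma \ref{L4}. Put
$Z(f)=\sum_if(X_i)-n\int f$. Let $\Omega$ be the event that
$|Z(\one_I)|\le\sqrt{n|I|}\log^2n$ for all dyadic intervals $I$ with
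$1/n\le|I|\le1/M$. Under any $p_\xi$, the mean of $Z(\one_I)$ is at most
$n|I|\delta\le\tau\sqrt{n|I|}$ in absolute value. By Bernstein's inequality,
$\Omega^c$ has negligible probability. On $\Omega$, each cell contains at most
$2\Lambda$ observations.

Let $f$ vanish outside $I_j$. Suppose that $|f|\le A_1$, and that the oscillation of
$f$ on each dyadic $I\subset I_j$ is at most $A_1M|I|+A_2|I|^\beta$. We claim that, on
$\Omega$ and simultaneously for all such $f$,
\begin{equation}\label{chain}
Z(f)\lesssim A_1\sqrt\Lambda+A_2\,\epsilon .
\end{equation}
Let $f_\ell$ be obtained by averaging $f$ over the dyadic intervals of length $\ell$.
Then $Z(f_{1/M})\lesssim A_1\sqrt\Lambda$, and for $1/n\le\ell<1/M$,
\[
Z(f_\ell-f_{2\ell})\lesssim(A_1M\ell+A_2\ell^\beta)\frac{\sqrt{n\ell}}{M\ell}
\le A_1\sqrt\Lambda+A_2\big(M^{-\beta}\sqrt\Lambda+\Lambda n^{-\beta}\big).
\]
The last step uses the monotonicity of $\ell^{\beta-1/2}$. There are $O(\log n)$ such
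lengths. The smallest is less than $2/n$, and for it
$Z(f-f_\ell)\lesssim(A_1/\Lambda+A_2n^{-\beta})\Lambda$. This proves \eqref{chain}.

In particular, on $\Omega$, both $Z(g_j)$ and $Z(g_j^{k-1})$ are $\tO(\sqrt\Lambda)$.
Moreover $(\log\mathcal L_j)'=\delta Z(g_j)+O(\tau^2)$, and
$(\log\mathcal L_j)^{(l)}=O(\Lambda\delta^l)=O(\tau^l)$ for $2\le l\le k$. Hence, on
$\Omega$ and uniformly on $[0,1]$,
\begin{equation}\label{lik}
\mathcal L_j=1+\tO(\tau),\qquad\mathcal L_j'=\delta Z(g_j)+\tO(\tau^2),\qquad
\mathcal L_j^{(l)}\lesssim\tau^l\quad(l\le k).
\end{equation}

Let $E_1$ denote expectation for a uniform sample. The density of $Q_\pm$ is
$\prod_j\nu_\pm(\mathcal L_j)$. Given the cell of each observation, the factors are
independent under the uniform law and have mean one. Subadditivity of the squared
Hellinger distance gives
\[
\|Q_+-Q_-\|^2\le\sum_jE_1\Big(\sqrt{\nu_+(\mathcal L_j)}-\sqrt{\nu_-(\mathcal L_j)}\Big)^2 .
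\]
By \eqref{lik}, the square on the right is at most $\nu(\mathcal L_j)^2$ on $\Omega$.
It is always at most $|\nu(\mathcal L_j)|$. Since $\nu$ annihilates the polynomials of
degree less than $k$,
\[
E_1\,\nu(\mathcal L_j)^2
=\iint\Big(1+tt'\,\frac{\delta^2}M\int g^2\Big)^n\nu(\dd t)\,\nu(\dd t')
\le\sum_{l\ge k}\frac{\tau^{2l}}{l!}\le\tau^{2k}.
\]
By the Cauchy--Schwarz inequality, the contribution of $\Omega^c$ is negligible.
Finally, $M\tau^{2k}=\omega_n^2\Lambda^{k-1}/n\le\omega_n^2n^{y-1}$.

\subsection*{Proof of Lemma \ref{L4}}

Work on $\Omega$, with an escort $q$ satisfying (R.2) and (R.3). As
$|p_0-1|\le\delta$, we have $q-1\lesssim\rho$. The estimates up to \eqref{Ssum} hold
for all such $q$ at once, so the way in which $q$ depends on the data and on $p_0$
plays no part.

On $I_j$ put $u=(1+\delta tg_j)/q$. Then $u-1\lesssim\rho$, and the oscillation of $u$
on a dyadic $I\subset I_j$ is $\tO(|I|^\beta)$. Up to an additive constant,
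\[
d_j(t)=Z\big(\chi'(u)\one_{I_j}\big)+n\int_{I_j}\big[q\chi(u)-\delta tg_j\chi'(u)\big].
\]
Differentiating $l\ge1$ times, we find
\begin{align*}
\delta^{-l}d_j^{(l)}(t)={}&Z\big((g_j/q)^l\chi^{(l+1)}(u)\big)\\
&+n\int g_j^l\,q^{1-l}\Big[(1-l)\chi^{(l)}(u)-\frac{\delta tg_j}q\chi^{(l+1)}(u)\Big].
\end{align*}
Recall that $\chi^{(l)}(u)\lesssim\rho^{k-l}$ for $l\le k$.

If $1\le l\le k-2$, apply \eqref{chain} to the first term, with
$A_1\lesssim\rho^{k-l-1}$ and $A_2\lesssim\rho^{k-l-2}$. The second term is
$\tO(\Lambda\rho^{k-l})$. Since $\rho\sqrt\Lambda\le\epsilon\le1$, we get
\begin{equation}\label{dl}
d_j^{(l)}\lesssim\delta^l\rho^{k-l-2}\epsilon,\qquad\text{and hence}\quad
\tau^{k-l}d_j^{(l)}\lesssim\delta^k\Lambda\epsilon .
\end{equation}
As $d_j(0)=0$, the case $l=1$ proves the first assertion of the lemma. It also
extends the second bound in \eqref{dl} to $l=0$.

If $l=k-1$, the function inside $Z$ is $\chi_kg_j^{k-1}+\tO(\rho)$ on $I_j$, and the
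second term is $\tO(\Lambda\rho)$. If $l=k$, apply \eqref{chain} with
$A_1,A_2\lesssim1$. This gives
\begin{align*}
d_j^{(k-1)}&=\delta^{k-1}\big[\chi_kZ(g_j^{k-1})+\tO(\sqrt\Lambda\,\epsilon)\big],\\
d_j^{(k)}&=\delta^k\Lambda\Big[(1-k)\chi_k\int g^k+\tO(\epsilon)\Big].
\end{align*}
By Leibniz's formula and \eqref{lik}, uniformly on $[0,1]$,
\begin{equation}\label{leib}
(d_j\mathcal L_j)^{(k)}=\chi_k\delta^k\Big[(1-k)\Lambda\int g^k+kZ(g_j^{k-1})Z(g_j)\Big]
+\tO(\delta^k\Lambda\epsilon).
\end{equation}
The contribution of the cell $I_j$ to $S$ is
\[
\frac{\nu_+(d_j\mathcal L_j)}{\nu_+(\mathcal L_j)}-\frac{\nu_-(d_j\mathcal L_j)}{\nu_-(\mathcal L_j)}
=\frac{\nu(d_j\mathcal L_j)}{\nu_+(\mathcal L_j)}
-\frac{\nu_-(d_j\mathcal L_j)\,\nu(\mathcal L_j)}{\nu_+(\mathcal L_j)\,\nu_-(\mathcal L_j)} .
\]
By \eqref{mvt} and \eqref{lik}, the last fraction is
$\tO(\tau^k\sup|d_j|)=\tO(\delta^k\Lambda\epsilon)$. We evaluate the first fraction on
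the right by \eqref{mvt}, \eqref{lik} and \eqref{leib}, and sum over $j$. As
$M\Lambda\delta^k=\omega_n$,
\begin{equation}\label{Ssum}
\frac S{\omega_n}=c_k\chi_k\Big[(1-k)\int g^k+\frac{kU}n\Big]+\tO(\epsilon),\qquad
U:=\sum_jZ(g_j^{k-1})Z(g_j).
\end{equation}

It remains to show that $U/n\to\int g^k$ in probability, uniformly over the
densities $p_\xi$. The variables $Z(g_j^{k-1})$ and $Z(g_j)$ have means
$O(\Lambda\delta)$ and covariance $\Lambda\{\int g^k+O(\delta)\}$. So $U/n$ has mean
$\int g^k+O(\delta+\tau^2)$. Replacing one observation changes $U$ by at most
\[
C\Big(1+\max_j|Z(g_j)|+\max_j|Z(g_j^{k-1})|\Big).
\]
This is $\tO(\sqrt\Lambda)$ on $\Omega$, and is always $O(n)$. The Efron--Stein
inequality gives $\mathrm{Var}(U/n)\lesssim\Lambda/n=1/M$. The lemma follows.

\subsection{Proof of Theorem \ref{T3}}

Since $\beta>1/(2k-4)$, there is $\eta\in(0,1]$ with $\rho^{2k-4}\le m^{-1-\eta}$. Put
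$A_n=\sum_Ba_B$ and $W_B=\Delta_B-a_B(p)$. The modified $\phi$-posterior is
proportional to $e^W\Pi_n$, where $W=\Delta-A_n$ equals $\sum_BW_B$ on $G$. We have
$a_B(p)\lesssim\rho^{k-2}$, so \eqref{WB} follows from Lemma \ref{L1} alone, again
with $s=m^{\eta/3}$. The rest of the proof of Theorem \ref{T1} applies unchanged,
with $a_B(p)$ in place of $T_B$.

Let $k=3$. The only pairs with $2l+j=3$ are $(l,j)=(0,3)$ and $(1,1)$, and $\mu_1=0$.
Hence
\[
a_B(p)=\frac{\chi_3}6\,\lambda\mu_3+\tO(\rho^2).
\]
As $\rho^2\le m^{-1-\eta}$, the bounds \eqref{WB} remain valid when $a_B(p)$ is
replaced by its first term. The sum of these terms over the bins is \eqref{An}.

\begin{thebibliography}{99}
\bibitem[Baraud and Birg\'e(2020)]{BB} Baraud, Y. and Birg\'e, L. (2020). Robust
Bayes-like estimation: Rho-Bayes estimation. \emph{Ann. Statist.} 48, 3699--3720.
\bibitem[Broniatowski and Keziou(2009)]{BK} Broniatowski, M. and Keziou, A. (2009).
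Parametric estimation and tests through divergences and the duality technique.
\emph{J. Multivariate Anal.} 100, 16--36.
\bibitem[Brown and Zhang(1998)]{BZ} Brown, L. D. and Zhang, C.-H. (1998). Asymptotic
nonequivalence of nonparametric experiments when the smoothness index is $1/2$.
\emph{Ann. Statist.} 26, 279--287.
\bibitem[Cherfi(2011)]{Cherfi} Cherfi, M. (2011). On Bayesian estimation via
divergences. arXiv:1112.5854.
\bibitem[Chernozhukov and Hong(2003)]{CH} Chernozhukov, V. and Hong, H. (2003). An
MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.
\bibitem[Katsevich(2023)]{Katsevich} Katsevich, A. (2023). Improved dimension
dependence in the Bernstein--von Mises theorem via a new Laplace approximation
bound. arXiv:2308.06899.
\bibitem[Kerkyacharian and Picard(1996)]{KP} Kerkyacharian, G. and Picard, D. (1996).
Estimating nonquadratic functionals of a density using Haar wavelets.
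\emph{Ann. Statist.} 24, 485--507.
\bibitem[Keziou(2003)]{Keziou} Keziou, A. (2003). Dual representation of
$\phi$-divergences and applications. \emph{C. R. Math. Acad. Sci. Paris} 336,
857--862.
\bibitem[Khribch and Alquier(2026)]{KA} Khribch, E. M. and Alquier, P. (2026). Robust
Bayesian inference via variational approximations of generalized rho-posteriors.
arXiv:2601.07325.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999).
On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory
Related Fields} 113, 221--253.
\bibitem[Liese and Vajda(2006)]{LV} Liese, F. and Vajda, I. (2006). On divergences and
informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory}
52, 4394--4412.
\bibitem[Miller(2021)]{Miller} Miller, J. W. (2021). Asymptotic normality,
concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.}
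22(168), 1--53.
\bibitem[Nussbaum(1996)]{Nussbaum} Nussbaum, M. (1996). Asymptotic equivalence of
density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
\bibitem[Ray and Schmidt-Hieber(2018)]{RS} Ray, K. and Schmidt-Hieber, J. (2018). The
Le Cam distance between density estimation, Poisson processes and Gaussian white
noise. \emph{Math. Stat. Learn.} 1, 101--170.
\bibitem[Tchetgen et al.(2008)]{TLRV} Tchetgen, E., Li, L., Robins, J. and van der
Vaart, A. (2008). Minimax estimation of the integral of a power of a density.
\emph{Statist. Probab. Lett.} 78, 3307--3311.
\end{thebibliography}
\end{document}
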